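# Sharp Thresholds for Spurious Solutions in High-Dimensional Mixture Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Normal mixture likelihoods have spurious maximizers, and simulations show that they overtake the meaningful solution as the dimension $p$ grows. We find the sample size $n$ at which this happens, for any fixed number of overlapping components. The highest local maximizer changes from spurious to consistent at $n=p^2\log p/\Delta$, where $\Delta$ is an explicit Kullback–Leibler gap of the true mixture. Under an eigenvalue-ratio constraint with a growing constant $c$, the change occurs at $n=p^2\log c/(8\Delta)$. Thus a loose constraint can be worse than none. Moreover, no fixed $c>1$ prevents spurious solutions when $p\ll n\ll p^2$. Discarding the solutions at which the constraint is active gives consistency as soon as $n\gg p^2$, even for nearly exponential values of $c$.

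*Keywords:* Mixtures; maximum likelihood; spurious solutions; eigenvalue constraints; phase transition.

## 1 Introduction

A mixture of $G$ normal components is usually fitted to $x_1,\dots,x_n\in\mathbb R^p$ through the log-likelihood

$$\ell_n(\theta)=\sum_{i=1}^n\log f_\theta(x_i),\qquad f_\theta=\sum_{g=1}^G\pi_g\,\varphi(\cdot;\mu_g,\Sigma_g).\tag{1}$$

This function is unbounded. It also has local maximizers in which a component sits on a few nearly coplanar observations (Day 1969, McLachlan and Peel 2000). Such spurious solutions are most harmful when their likelihood exceeds that of the meaningful one.

One practice is to ignore the singularities and keep the highest local maximizer. Chen and Tan (2009) call this the ratified maximum likelihood estimator and point out its lack of theoretical support. Another, going back to Hathaway (1985), is to constrain the scatter matrices. García-Escudero, Gordaliza, Matrán and Mayo-Iscar (2015) bound the ratio of their eigenvalues by a constant $c$, and prove existence and consistency for fixed $p$ and $c$. In their simulations, spurious solutions beat the true mixture when $n$ is small and $p$ and $c$ are large. They also recommend paying special attention to the solutions at which the constraint is not enforced. This raises the question of which triples $(n,p,c)$ are safe.

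To our knowledge, the published theory does not answer it. Tanaka (2006) allows $\log c=n^d$ with $d<1$ in the univariate case, and shows that consistency fails when $c$ grows faster than exponentially. Chen and Tan (2009) and Coretto and Hennig (2023) work in fixed dimension. Améndola et al (2016) construct univariate samples with many critical points. The suboptimal maxima studied by Jin et al (2016) and Balanov and Bendory (2026) arise with known variances. In high dimension, Davis et al (2021) treat a common covariance matrix, so that no component can collapse on its own. Ashtiani et al (2020) learn general normal mixtures from $p^2$ observations, up to logarithmic factors, by a method other than maximum likelihood.

We obtain sharp thresholds for both practices. Giving up a component costs a multiple of $n$ in log-likelihood, and the issue is how much that component can gain elsewhere. Without constraints, it can sit on the flattest of the $\binom n{p+1}$ simplices spanned by the data. This simplex has thickness about $(p/n)^p$, and the gain is $p^2\log(n/p)$. With constraints, it can sit on any $m<p$ observations and gain $\frac12m(p-m)\log c$, which is $\frac18p^2\log c$ for $m=p/2$.

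We prove that the first configuration exists and yields a genuine local maximizer, and that nothing does better in either problem. The usual covering bounds are too coarse for this, since their error, of order $p^2\log p$, is as large as the effect being measured. Instead, we expand the likelihood over all allocations of the data and treat the groups according to their sizes.

Section 2 states the results. Section 3 compares them with the simulations mentioned above, and Section 4 discusses their scope. The proofs are given in the Appendix.

## 2 Problem statement and theoretical results

Fix $G\ge2$. The observations are i.i.d. from a mixture $P$ of $G$ normal distributions on $\mathbb R^p$, with parameter $\theta_0$ and density $f$. The dimension, the mixture and the constant $c$ may all depend on $n$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\phi$ for the standard normal density on $\mathbb R^p$. The abbreviation "w.h.p." means with probability tending to one. We assume throughout:

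**(HD)** $p\to\infty$, $n/p\to\infty$ and $\log n=O(p)$.

**(OV)** There is a constant $B$ such that every component $\varphi$ of $P$ satisfies $\mathrm{KL}(\varphi\|\phi)\le B$.

**(GA)** For $0\le j<G$, the gap $\inf\{\mathrm{KL}(f\|q): q\text{ is a mixture of }G-j\text{ normals}\}$ tends to a limit $\Delta_j$, and $\Delta_1>0$.

Up to an affine change of variables, (OV) says that the components stay within a bounded divergence of each other. The gaps are at most $B$, so (GA) essentially asks that $P$ really need $G$ components. If independent standard normal coordinates are appended to a fixed mixture, then (OV) holds and the gaps do not depend on $p$, because taking marginals cannot increase a divergence.

We have $0=\Delta_0<\Delta_1\le\dots\le\Delta_{G-1}$. Put

$$\Delta=\min_{1\le j<G}\frac{\Delta_j}{j},\qquad \Psi(\gamma)=\max_{0\le j<G}\,(j\gamma-\Delta_j),\qquad\Psi(\infty)=\infty.\tag{2}$$

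Then $\Psi(\gamma)>0$ if and only if $\gamma>\Delta$. For $G=2$, $\Delta$ is the limiting divergence from $P$ to the normal law with the same mean and covariance.

The *eigenvalue ratio* of $\theta$ is the largest eigenvalue of the matrices $\Sigma_1,\dots,\Sigma_G$ divided by the smallest. Let $\Theta_c$ be the set of parameters, with weights in $[0,1]$, whose ratio is at most $c$. A *local maximizer* always means an unconstrained local maximizer of (1) with positive weights. We consider three estimators:

- $\hat\theta^U$, the highest local maximizer.
- $\hat\theta^C$, any maximizer of (1) on $\Theta_c$. It exists by Proposition 2.1 of García-Escudero et al (2015), since the sample has more than $G$ distinct points.
- $\hat\theta^N$, the highest *non-enforced* solution, that is, the highest local maximizer with eigenvalue ratio smaller than $c$.

Here "highest" allows any choice within 1 of the supremum of $\ell_n$ over the class. The proofs show that w.h.p. these classes are nonempty and the suprema are finite.

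An estimator $\hat\theta$ is *consistent* if the total variation distance $d_{TV}(f_{\hat\theta},f)$ tends to 0 in probability. It is *spurious* if, for some constant $K$, w.h.p.

$$\ell_n(\hat\theta)>\ell_n(\theta_0)\qquad\text{and}\qquad\min_g\hat\pi_g\le Kp/n .$$

A spurious estimator stays away from $P$ in total variation, by Lemma A.1(d).

**Theorem 2.1** *Suppose that $p^2\log p/n\to\gamma\in[0,\infty]$, and let $\hat\theta=\hat\theta^U$.*

*(a) $\{\ell_n(\hat\theta)-\ell_n(\theta_0)\}/n\to\Psi(\gamma)$ in probability.*

*(b) If $\gamma<\Delta$, then $\hat\theta$ is consistent.*

*(c) If $\gamma>\Delta$, then $\hat\theta$ is spurious. If in addition $\gamma<\infty$ and a single $j$ attains the maximum in (2), then w.h.p. exactly $j$ weights are at most $2p/n$, and the others are bounded away from zero.*

**Theorem 2.2** *Suppose that $\theta_0\in\Theta_c$, $\liminf c>1$ and*

$$\frac{p^2\log c}{8n}\to\gamma\in[0,\infty].$$

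*If $0<\gamma<\infty$, suppose also that $c\to\infty$. Then (a), (b) and (c) hold for $\hat\theta=\hat\theta^C$.*

For a fixed admissible $c>1$, the constrained estimator is therefore consistent when $n\gg p^2$ and spurious when $n\ll p^2$. For $c=p^a$, its threshold is $a/8$ times that of Theorem 2.1. Hence, if $a>8$, there are sample sizes at which $\hat\theta^U$ is consistent and $\hat\theta^C$ is spurious.

The next result shows that this sensitivity to $c$ is due to the enforced solutions.

**Theorem 2.3** *Suppose that $n/p^2\to\infty$, $c\to\infty$ and $p^3\log(n/p)\log c=o(n^2)$. Then $\hat\theta^N$ is consistent. The last condition follows from the first whenever $\log c\le p/\log p$.*

The order $p^2$ is needed even to learn a single unknown normal distribution in total variation (Devroye et al 2020).

## 3 An example

García-Escudero et al (2015, Section 4) append standard normal coordinates to

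$$0.5\,N_2(0,I)+0.5\,N_2\!\left(\begin{pmatrix}3\\5\end{pmatrix},\begin{pmatrix}4&-2\\-2&4\end{pmatrix}\right).$$

Here $\Delta=\frac12\log34-\frac14\log12-\log2+h$, where $h$ is the conditional entropy of the label given the observation. The Bhattacharyya bound gives $0\le h<0.04$, so $0.44<\Delta<0.49$.

Table 1 shows the index of Theorem 2.2 for their designs with $c>1$.

| $n$ | $p$ | $c=6$ | $c=100$ | $c=10^{10}$ |
|---|---|---|---|---|
| 100 | 2 | 0.01 (0) | 0.02 (0) | 0.12 (0) |
| 100 | 6 | 0.08 (0) | 0.21 (0) | **1.04 (10)** |
| 100 | 10 | 0.22 (0) | 0.58 (0) | **2.88 (53)** |
| 200 | 2 | 0.00 (0) | 0.01 (0) | 0.06 (0) |
| 200 | 6 | 0.04 (0) | 0.10 (0) | 0.52 (0) |
| 200 | 10 | 0.11 (0) | 0.29 (0) | **1.44 (4)** |

*Table 1: Values of $p^2\log c/(8n)$. In parentheses is the reported number of random starts, out of 1000, that ended at a spurious solution (discrepancy at least 0.1).*

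Spurious solutions were found in exactly the three designs whose index is well above $\Delta$. None were found below $\Delta$, or in the two designs slightly above it. This is only an illustration, since the dimensions are small and the counts record what a random search happened to find.

## 4 Discussion

The results give an asymptotic rule for the constraint: $\log c$ should stay below $8n\Delta/p^2$. They also justify the preference for non-enforced solutions, which makes the choice of $c$ much less delicate.

Some questions remain open. We do not treat the critical case $\gamma=\Delta$. For bounded $c$ we locate the transition at order $p^2$, without a constant, and we do not claim that the range of $c$ in Theorem 2.3 is optimal. Finally, the theorems describe the highest solutions, and not the probability that a given algorithm finds them.

## A Appendix: Proofs

### A.1 Notation and preliminary results

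The letter $C$ denotes constants that may change from line to line. They depend only on $G$, $B$ and the bound on $(\log n)/p$, unless subscripts indicate otherwise. Put

$$H=p\log(n/p),\qquad \Lambda(\theta)=\ell_n(\theta)-\ell_n(\theta_0).$$

By (HD), $p+\log n=o(H)$ and $H=O(p^2)$.

For $\eta=(\mu,\Sigma)$, let $\varphi_\eta$ be the normal density, $D(\eta)=-\frac12\log\det\Sigma$ and $\|\eta\|^2=|\mu|^2+\|\Sigma\|_F^2$. Let $\mathcal B_R=\{\eta:\mathrm{KL}(\varphi_\eta\|\phi)\le R\}$. If $|S|>p$, let $\hat\eta_S$ consist of the sample mean and covariance, with divisor $|S|$, of $\{x_i:i\in S\}$. Then

$$\sum_{i\in S}\log\frac{\varphi_{\hat\eta_S}}{\varphi_\eta}(x_i)=|S|\,\mathrm{KL}(\varphi_{\hat\eta_S}\|\varphi_\eta).\tag{3}$$

**Lemma A.1** *(a) If $\eta,\tilde\eta\in\mathcal B_R$, their eigenvalues lie in $[1/C_R,C_R]$, $\|\eta-\tilde\eta\|\le C_R$, and $\mathrm{KL}(\varphi_\eta\|\varphi_{\tilde\eta})\le C_R\|\eta-\tilde\eta\|^2$.*

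*(b) If $\int q\le1$ and $q\ge\varphi_\eta/R$ for some $\eta\in\mathcal B_R$, then $E_P\exp(|\log(f/q)|/C_R)\le C_R$. Also, an event that depends on $m$ observations and has probability $\alpha$ under $\phi$ has probability at most $e^{Cm}\alpha^{1/C}$ under $f$.*

*(c) Given $j$ and $\varepsilon>0$, there is $R$ such that, for large $n$, some mixture $q$ of $G-j$ components in $\mathcal B_R$ has $\mathrm{KL}(f\|q)\le\Delta_j+\varepsilon$.*

*(d) For large $n$, the total variation distance from $f$ to the mixtures of $G-1$ normals is bounded away from zero.*

*Proof:* Let $\lambda_l$ be the eigenvalues of $\tilde\Sigma^{-1}\Sigma$ and $u=\mu-\tilde\mu$. Part (a) follows from

$$2\,\mathrm{KL}(\varphi_\eta\|\varphi_{\tilde\eta})=u'\tilde\Sigma^{-1}u+\sum_l(\lambda_l-1-\log\lambda_l).$$

When $r\tilde\Sigma+(1-r)\Sigma$ is positive definite, we also have

$$2\log\!\int\!\varphi_\eta^r\varphi_{\tilde\eta}^{1-r}=r(r-1)\,u'\{r\tilde\Sigma+(1-r)\Sigma\}^{-1}u-\sum_l\{\log(r+(1-r)\lambda_l)+(r-1)\log\lambda_l\}.$$

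For parameters in $\mathcal B_{\max(R,B)}$ and a fixed $r>1$ close enough to 1, the summands are $O((\lambda_l-1)^2)$. By convexity, $\int f^r\varphi_\eta^{1-r}\le C_R$ for $\eta\in\mathcal B_R$. Together with $E_P(q/f)\le1$, this gives the first claim in (b). The second is Hölder's inequality with $\varphi_\eta=\phi$.

Taking $r=1/2$ shows that $\sup_{\eta\notin\mathcal B_R}\int\sqrt{f\varphi_\eta}\to0$ as $R\to\infty$, uniformly in $n$. A mixture $q=\sum_{g\le G}\rho_g\varphi_{\eta_g}$ satisfies $\int\sqrt{fq}\le\sum_g\sqrt{\rho_g}\int\sqrt{f\varphi_{\eta_g}}$. Hence, if $\int\sqrt{fq}\ge a>0$, one of its terms satisfies the hypothesis of (b), with $R$ depending only on $a$.

For (c), take a mixture $q$ with $\mathrm{KL}(f\|q)\le\Delta_j+\varepsilon/2$. Jensen's inequality gives $\int\sqrt{fq}\ge e^{-\mathrm{KL}(f\|q)/2}$. Let $q_1$ be the sum of its terms with parameters in $\mathcal B_R$. As $R\to\infty$, $(q-q_1)/f\to0$ in $P$-probability, uniformly in $n$. By (b), $\log(f/q)$ and $\log(f/q_1)$ stay bounded in $L^2(P)$. Thus $E_P\log(q/q_1)\to0$ uniformly in $n$, and it suffices to normalize $q_1$.

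For (d), suppose that $d_{TV}(f,q)\to0$ along a subsequence of such mixtures. Then $\log(f/q)$ tends to 0 in probability and is bounded in $L^2(P)$. So $\mathrm{KL}(f\|q)\to0$, contradicting $\Delta_1>0$. □

For a nonrandom density $q$ as in (b), Chebyshev's inequality gives $\sum_i\log^2(f/q)(x_i)\le C_Rn$ w.h.p. Consequently, w.h.p.,

$$\sum_{i\in U}|\log(f/q)(x_i)|\le C_R\sqrt{n|U|}\qquad\text{for all }U\subset\{1,\dots,n\}.\tag{4}$$

This applies in particular to $q=\phi$.

**Lemma A.2** *Fix $\delta>0$. W.h.p., $\max_i|x_i|^2\le Cp$. Moreover, w.h.p., for every probability vector $w$ with $\max_iw_i\le1/(\delta n)$, the $w$-weighted covariance matrix of the sample has its eigenvalues in $[1/C_\delta,C_\delta]$.*

*Proof:* The first claim follows from normal concentration and $\log n=O(p)$.

The laws $P$ are uniformly sub-Gaussian. So the sample covariance of $m\ge p$ observations is w.h.p. within $C\sqrt{p/m}$ of $\mathrm{Cov}(P)$ in operator norm (Vershynin 2018, Sections 4.6–4.7). With $m=n$ this gives the upper bound on the eigenvalues.

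Half-spaces have VC dimension $p+1=o(n)$, so their empirical probabilities approximate the true ones uniformly. All one-dimensional marginals of $P$ have density at most $C$. Hence w.h.p. every slab of half-width $\delta/C$ contains at most $\delta n/2$ observations, and so has $w$-mass at most $1/2$. This gives the lower bound. □

An *allocation* $\mathbf S=(S_1,\dots,S_G)$ is a partition of $\{1,\dots,n\}$ into possibly empty groups. Expanding the product over the observations,

$$e^{\ell_n(\theta)}=\sum_{\mathbf S}L(\theta;\mathbf S),\qquad L(\theta;\mathbf S)=\prod_g\prod_{i\in S_g}\pi_g\varphi_{\eta_g}(x_i).$$

The normalized terms define a law $\Pi_\theta$ on allocations. Under it, the observations are assigned independently, with probabilities $\tau_{ig}=\pi_g\varphi_{\eta_g}(x_i)/f_\theta(x_i)$.

Suppose that the weights of $\theta$ are optimal for its components, as they are for our three estimators. Differentiating towards each vertex of the simplex of weights gives

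$$\sum_i\frac{\varphi_{\eta_g}(x_i)}{f_\theta(x_i)}\le n\qquad\text{and}\qquad\sum_i\tau_{ig}=n\pi_g .\tag{5}$$

Then $|S_g|$ has mean $n\pi_g$ and variance at most $n\pi_g$ under $\Pi_\theta$. For fixed $A,a>0$, Chebyshev's inequality yields

$$\Pi_\theta(|S_g|\le Ap)\ge a\quad\Longrightarrow\quad n\pi_g\le(A+o(1))p.\tag{6}$$

### A.2 Groups with many observations

For $|S|>p$, let $W(S)=\sum_{i\in S}\log(\varphi_{\hat\eta_S}/\phi)(x_i)$.

**Lemma A.3** *(a) Fix $A>1$ and $0<s<1-1/A$. W.h.p., every $S$ with $m=|S|\ge Ap$ satisfies*

$$W(S)\le\frac{p(p+5)}{4(1-s-1/A)}+\frac Cs\,m\log\frac{en}m .$$

*(b) If $S$ is nonrandom and $p<m=|S|=o(p^2)$, then*

$$W(S)\ge\frac{p^2}4+\frac{p^3}{12m}-o_P(p^2).$$

*The same holds if $W$ is computed from the projections of the data on a nonrandom subspace of bounded codimension.*

*Proof:* With $\hat\eta_S=(\bar x,T)$ we have $W=\frac m2(|\bar x|^2+\operatorname{tr}T-p-\log\det T)$. Under $\phi$, $mT$ is a Wishart matrix with $m-1$ degrees of freedom, independent of $\bar x$. Integrating its density gives the classical moment formula (Anderson 2003, Chapter 10): for $s<1-p/m$,

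$$\log E_\phi e^{sW}=F(m(1-s))-F(m),\qquad F(y)=\sum_{k=1}^p\Big\{\log\Gamma\Big(\frac{y-k}2\Big)-\frac y2\log\frac y{2e}\Big\}.$$

We use $\log u-1/u<(\log\Gamma)'(u)<\log u$ and $\frac ky+\frac{k^2}{2y^2}\le\log\frac y{y-k}\le\frac k{y-p}$. For $y>p$ these give

$$\frac{p^2}{4y}+\frac{p^3}{12y^2}\le-F'(y)\le\frac{p(p+5)}{4(y-p)}.$$

Let $w$ be the first term of the bound in (a). Then $E_\phi e^{sW}\le e^{sw}$. By Lemma A.1(b), the event $W>w+u$ has probability at most $e^{Cm-su/C}$. Take $u$ to be a large constant multiple of $s^{-1}m\log(en/m)$. Summing over the at most $(en/m)^m$ sets of each size proves (a).

Likewise, for $s>0$ we have $E_\phi e^{-sW}\le e^{-s\tilde w}$, where $\tilde w=(1+s)^{-2}\{p^2/4+p^3/(12m)\}$. So $W<\tilde w-sp^2$ has probability at most $e^{Cm-s^2p^2/C}\to0$. Letting $s\downarrow0$ proves (b). A projection only replaces $p$ by $p-O(1)$. □

Given $\varepsilon,\delta\in(0,1)$, call a group *small* if it has at most $\delta n$ elements, and *tiny* if it has at most $(1+\varepsilon)p$. Define the *gain* of a component by

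$$\mathcal G_\varepsilon(\eta)=\max_{|S|\le(1+\varepsilon)p}\ \sum_{i\in S}\log\frac{\varphi_\eta}{\phi}(x_i)\ \ge0 .$$

For $J_0\subset J\subset\{1,\dots,G\}$, consider the allocations whose small groups are indexed by $J$ and whose tiny groups are indexed by $J_0$. Let $\exp\Lambda_{J,J_0}(\theta)$ be the sum of $L(\theta;\mathbf S)e^{-\ell_n(\theta_0)}$ over these allocations. If $\delta<1/G$, only $|J|<G$ occurs, and

$$e^{\Lambda(\theta)}=\sum_{J,J_0}e^{\Lambda_{J,J_0}(\theta)}.\tag{7}$$

**Lemma A.4** *Suppose that $n/p^2\to\infty$. For each $\varepsilon\in(0,1)$ there is $\delta\in(0,1/G)$ such that w.h.p., simultaneously for all $\theta$, $J$ and $J_0$,*

$$\Lambda_{J,J_0}(\theta)\le\sum_{g\in J_0}\mathcal G_\varepsilon(\eta_g)-n\Delta_{|J|}+C\varepsilon n,\tag{8}$$

$$\Lambda_{\emptyset,\emptyset}(\theta)\le-\tfrac23\,n\,d_{TV}(f_\theta,f)^2+C\varepsilon n .\tag{9}$$

*Proof: Step 1: discretization.* By Lemma A.3(a), w.h.p. $W(S)\le C_0n$ for all $|S|\ge2p$, where $C_0$ does not depend on $\varepsilon$ or $\delta$. By (3), $\hat\eta_S\in\mathcal B_{C_0n/|S|}$.

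Lemma A.1(a) and the volume bound for Euclidean nets give a set $\mathcal N_R\subset\mathcal B_R$ with at most $\exp(C_{R,\varepsilon}p^2)=e^{o(n)}$ elements and the following property. Each $\eta\in\mathcal B_R$ has some $\tilde\eta\in\mathcal N_R$ with $\mathrm{KL}(\varphi_\eta\|\varphi_{\tilde\eta})\le\varepsilon$.

Given an allocation, put $U=\bigcup_{g\in J}S_g$. For $g\notin J$, put $\rho_g=|S_g|/(n-|U|)$ and approximate $\hat\eta_{S_g}$ as above by some $\tilde\eta_g$. We use $\mathcal N_{C_0G}$ for a largest group and $\mathcal N_{C_0/\delta}$ for the others. Call $\big((S_g)_{g\in J},(\rho_g,\tilde\eta_g)_{g\notin J}\big)$ the *type* of the allocation, and set $q=\sum_{g\notin J}\rho_g\varphi_{\tilde\eta_g}$. The types belong to a nonrandom list of size at most

$$\exp\{Gn\delta\log(e/\delta)+o(n)\}.$$

*Step 2: concentration.* Because of its largest group, each $q$ satisfies the hypothesis of Lemma A.1(b) with $R$ independent of $\varepsilon$ and $\delta$. Thus $\mathrm{KL}(f\|q)\le C$. By Bernstein's inequality, $\sum_{i\notin U}\log(q/f)(x_i)$ exceeds its mean by $\varepsilon n$ with probability at most $e^{-\varepsilon^2n/C}$.

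Choose $\delta$ small enough, in terms of $\varepsilon$, for a union bound over the types. Then there are at most $e^{\varepsilon n}$ types, and w.h.p. all of them satisfy

$$\sum_{i\notin U}\log\frac qf(x_i)\le-n\,\mathrm{KL}(f\|q)+2\varepsilon n .\tag{10}$$

Decrease $\delta$ further if needed. By (4), $\sum_{i\in U}\log(\phi/f)(x_i)\le\varepsilon n$. By Lemma A.3(a) with $A=1+\varepsilon$, every small group that is not tiny satisfies

$$W(S)\le C_\varepsilon\{p^2+n\delta\log(e/\delta)\}\le\varepsilon n.$$

*Step 3: summation.* Use (3) for the groups outside $J$, and the inequality $\prod_g\pi_g^{|S_g|}\le\prod_{g\notin J}\rho_g^{|S_g|}$. We obtain

$$L(\theta;\mathbf S)\le\exp\Big\{\sum_{g\in J_0}\mathcal G_\varepsilon(\eta_g)+C\varepsilon n\Big\}\prod_{i\in U}f(x_i)\prod_{g\notin J}\prod_{i\in S_g}\rho_g\varphi_{\tilde\eta_g}(x_i).\tag{11}$$

Summed over the allocations of one type, the last double product is at most $\prod_{i\notin U}q(x_i)$. Since $q$ has $G-|J|$ components, (10) and a sum over the types give (8).

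If $J=\emptyset$, put $\hat q=\sum_g\rho_g\varphi_{\hat\eta_{S_g}}$. By (3), the right side of (11) may be multiplied by $e^{-n\kappa}$, where

$$\kappa=\sum_g\rho_g\Big\{\log\frac{\rho_g}{\pi_g}+\mathrm{KL}(\varphi_{\hat\eta_{S_g}}\|\varphi_{\eta_g})\Big\}\ge\mathrm{KL}(\hat q\|f_\theta).$$

Also $\mathrm{KL}(\hat q\|q)\le\varepsilon$. Pinsker's inequality and the triangle inequality through $q$ and $\hat q$ give

$$\kappa\ge\tfrac23d_{TV}(f_\theta,f)^2-\mathrm{KL}(f\|q)-\varepsilon.$$

This bound depends on the allocation only through its type, so the same summation gives (9). □

### A.3 The gain of a component

Since $\log(\varphi_\eta/\phi)(x)\le D(\eta)+|x|^2/2$, Lemma A.2 shows that w.h.p., for all $\eta$,

$$\mathcal G_\varepsilon(\eta)\le(1+\varepsilon)\,p\max\{D(\eta),0\}+Cp^2 .\tag{12}$$

For $|S|=d+1\le p+1$, let $v(S)$ be $d!$ times the $d$-dimensional volume of the simplex with vertices $x_i$, $i\in S$. Let $e_d(\Sigma)$ be the $d$-th elementary symmetric function of the eigenvalues of $\Sigma$. If $\Sigma$ is the $w$-weighted covariance matrix of the sample and $w_S=\prod_{i\in S}w_i$, then

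$$e_d(\Sigma)=\sum_{|S|=d+1}w_S\,v(S)^2 .\tag{13}$$

This known identity (see Pronzato et al 2017) follows by applying the Cauchy–Binet formula to the principal minors of $\Sigma$.

**Lemma A.5** *Put $H_1=H+\sqrt{pH}=(1+o(1))H$. W.h.p., for all $d\le p$ and all $S$ with $|S|=d+1$,*

$$\log v(S)\ge\frac d2\log p-Cp-\frac{H_1}{p+1-d}.$$

*Proof:* Write $v(S)=r_1\cdots r_d$, where $r_l$ is the distance from the $(l+1)$-th vertex to the affine hull of the previous ones. This hull has codimension $k_l=p+1-l\ge k_d$.

Every $k$-dimensional marginal of $P$ has density at most $C^k$. So, given the previous vertices, the event $r_l\le u\sqrt{k_l}/C$ has probability at most $u^{k_l}\le u^{k_d}$ for $u\le1$. Therefore $k_d\sum_l\log\{\sqrt{k_l}/(Cr_l)\}$ is stochastically dominated by a sum of $p$ independent standard exponential variables. It exceeds $H_1$ with probability at most $(eH_1/p)^pe^{-H_1}$.

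There are at most $(en/p)^{p+1}\le e^{H+Cp}$ sets $S$, and $p\log(eH_1/p)+Cp=o(\sqrt{pH})$. A union bound and the inequality $\prod_lk_l\ge(p/e)^d$ finish the proof. □

**Lemma A.6** *W.h.p., every component $\eta$ of every local maximizer satisfies $D(\eta)\le(1+o(1))H$. If the eigenvalue ratio is at most $c$, where $c>1$, then also $D(\eta)\le C(p+\sqrt{H\log c})$.*

*Proof:* By the likelihood equations, $w_i=\varphi_\eta(x_i)/(nf_\theta(x_i))$ is a probability vector, and $\eta=(\mu,\Sigma)$ is the $w$-weighted mean and covariance of the sample. Some component has weight at least $1/G$, and for that component $w_i\le G/n$. By Lemma A.2, its eigenvalues lie in $[1/C,C]$ and its mean has squared norm at most $Cp$. Hence $f_\theta(x_i)\ge e^{-Cp}$ for all $i$.

Now take any component. We may assume that $D=D(\eta)\ge p$. Put $z_i=\Sigma^{-1/2}(x_i-\mu)$ and $y_i=(1,z_i')'$. Then

$$\sum_iw_iy_iy_i'=I_{p+1},\qquad w_i\le n^{-1}\exp(CD-|z_i|^2/2).$$

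For a large constant $C_1$, the terms with $|y_i|^2>C_1D$ have total trace at most $1/2$. The remaining terms therefore sum to a matrix $M\succeq\frac12I$. By the Cauchy–Binet formula and Hadamard's inequality,

$$2^{-(d+1)}\le e_{d+1}(M)\le(C_1D)^{d+1}\sum_{|S|=d+1}w_S .$$

Combining this with (13) and Lemma A.5, we get for $d=p-r\ge1$

$$-\tfrac12\log e_d(\Sigma)\le\frac{H_1}{r+1}+p\log\frac Dp+Cp .\tag{14}$$

For $r=0$ the left side is $D$. Since $H/p\to\infty$, the first claim follows.

If the ratio is at most $c$, all eigenvalues are at least $1/(Cc)$. So $\det\Sigma\ge(Cc)^{-r}2^{-p}e_{p-r}(\Sigma)$. As $p\log(D/p)\le D/2$, (14) gives

$$D\le r\log c+\frac{2H_1}{r+1}+Cp.$$

Take $r=\min\{\lfloor\sqrt{H/\log c}\rfloor,\,p-1\}$ and recall that $H_1=O(p^2)$. □

**Lemma A.7** *W.h.p., every component $\eta$ of $\hat\theta^C$ satisfies $\mathcal G_\varepsilon(\eta)\le\frac18(p+1)^2\log c+Cp^2$.*

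*Proof:* Multiplying all scatter matrices by a common factor preserves $\Theta_c$. Differentiating in this factor gives

$$\sum_{i,g}\tau_{ig}(x_i-\mu_g)'\Sigma_g^{-1}(x_i-\mu_g)=np.$$

By (5) and Lemma A.2, a component of weight at least $1/G$ contributes at least $np/(C\lambda_{\max})$ to the left side. So the largest eigenvalue $\lambda_{\max}$ is at least $1/C$, and all eigenvalues are at least $1/(Cc)$.

Let $1\le m=|S|\le m_1=\lfloor0.9p\rfloor$ and $d=m-1$. On the affine hull of these observations, $\varphi_\eta$ is the product of two factors. The first is a value of the marginal density in the $p-d$ orthogonal directions, which is at most $(Cc)^{(p-d)/2}$. The second is a normal density on the hull. Its product over $S$ is at most $(\det T)^{-m/2}$, where $T$ is the sample covariance within the hull.

By (13) and Lemma A.5, $\det T=m^{-m}v(S)^2\ge e^{-Cp}$, because $H_1/(p+1-d)\le Cp$. Since also $\phi(x_i)\ge e^{-Cp}$,

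$$\sum_{i\in S}\log\frac{\varphi_\eta}\phi(x_i)\le\frac{m(p+1-m)}2\log c+Cp^2 .$$

The coefficient of $\log c$ is at most $(p+1)^2/8$.

For $m_1<m\le2p$, average this inequality over the subsets of $S$ of size $m_1$. The resulting coefficient is at most $p(p+1-m_1)$, which is below $(p+1)^2/8$ for large $p$. □

### A.4 Construction of spurious solutions

Take $q$ from Lemma A.1(c). Let $V_1,\dots,V_j$ be disjoint sets of size at most $p+1$, and let $\eta_1,\dots,\eta_j$ be components. Both may depend on the data. Give weight $1/n$ to each $\eta_g$ and the remaining weight to $q$. By (4), Chebyshev's inequality and $p\log n\le Cp^2$, the resulting parameter satisfies w.h.p.

$$\Lambda(\theta)\ge\sum_{g\le j}\sum_{i\in V_g}\log\frac{\varphi_{\eta_g}}{\phi}(x_i)-Cp^2-n(\Delta_j+2\varepsilon).\tag{15}$$

The next lemma is a high-dimensional counterpart of results on the smallest triangle in a random sample (Grimmett and Janson 2003). Its proof is a second moment argument of the kind used for number partitioning (Karmarkar et al 1986).

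**Lemma A.8** *W.h.p. there are disjoint sets $V_1,\dots,V_{G-1}$ of size $p+1$ with $D(\hat\eta_{V_g})=(1+o(1))H$, such that every $x_i$ with $i\notin V_g$ has squared Mahalanobis distance at least $e^{H/2}$ with respect to $\hat\eta_{V_g}$.*

*Proof:* Condition on the true labels. W.h.p. the heaviest true component supplies $G-1$ disjoint blocks of $N\ge n/C$ observations each. It suffices to find one set in a given block.

An affine map makes this block standard normal. It preserves Mahalanobis distances and changes $D$ by $O(p)$. All observations keep covariance matrices that are bounded above and below. Write $x_i=(u_i,\xi_i)\in\mathbb R^{p-1}\times\mathbb R$.

Let $\mathcal F$ be a maximal family of $(p+1)$-subsets of the block such that $|S\setminus\tilde S|\ge4$ for distinct members. Then $|\mathcal F|\ge n^{-6}\binom N{p+1}$, so $\log|\mathcal F|=(1+o(1))H$. Put $t=p/|\mathcal F|$.

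For $S\in\mathcal F$, let $a_S$ be a unit vector supported on $S$, chosen as a function of the $u_i$, with $\sum_ia_{S,i}=0$ and $\sum_ia_{S,i}u_i=0$. Up to sign, it is uniform on the unit sphere of the $p$-dimensional space of zero-sum vectors on $S$. Given the $u_i$, the variables $Y_S=\sum_ia_{S,i}\xi_i$ are jointly normal with mean zero and variance one. Let $Z$ count the $S\in\mathcal F$ with $|Y_S|\le t$. Then $EZ\sim p\sqrt{2/\pi}\to\infty$.

Let $k=|S\setminus\tilde S|\ge4$, and let $\rho$ be the conditional correlation of $Y_S$ and $Y_{\tilde S}$. By the Cauchy–Schwarz inequality,

$$1-\rho^2\ge\sum_{i\in S\setminus\tilde S}a_{S,i}^2\ge X,$$

where $X$ is the squared length of the projection of $a_S$ on the zero-sum vectors supported on $S\setminus\tilde S$. This space has dimension $k-1$. So $X$ has a beta law (or equals 1 if $k=p+1$), with $E(1/X)=(p-2)/(k-3)$. Bounding the bivariate normal density by its maximum gives

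$$\Pr(|Y_S|\le t,\ |Y_{\tilde S}|\le t)\le\frac{2t^2}\pi\sqrt{\frac{p-2}{k-3}}.$$

Fix $b\in(0,1)$. For each $S$, the proportion of $\tilde S\in\mathcal F$ with $|S\cap\tilde S|\ge bp$ is at most

$$n^62^{p+1}\{(p+1)/N\}^{bp}=e^{-bH+O(p)}=o(p^{-1/2}).$$

Thus $EZ^2\le EZ+\{(1-b)^{-1/2}+o(1)\}(EZ)^2$. As $b$ is arbitrary, $Z\ge1$ w.h.p.

Suppose that $|Y_S|\le t$, and let $T$ be the sample covariance of $S$. The residual variance in the regression of $\xi$ on $u$ within $S$ is $Y_S^2/(p+1)$. Hence $\lambda_{\min}(T)\le t^2$. The $u$-block of $T$ has trace at most $Cp$, so also $\det T\le C^pt^2$. This gives $D(\hat\eta_S)\ge(1-o(1))H$. The matching upper bound follows from (13) and Lemma A.5.

Finally, an observation outside $S$ with squared Mahalanobis distance below $e^{H/2}$ must lie in a slab of half-width $te^{H/4}$ determined by the observations in $S$. By independence, the expected number of such pairs $(S,i)$ with $|Y_S|\le t$ is at most $Cpn\,te^{H/4}\to0$. □

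We turn these simplices into local maximizers by confining an EM step to a region. Améndola et al (2016) used this idea for special univariate samples.

**Lemma A.9** *Let $0\le j<G$. If $j<G-1$, suppose that $n/p^2\to\infty$, $jpH=O(n)$ and $\Delta_{j+1}>\Delta_j$. Then, for every small $\varepsilon>0$, w.h.p. there is a local maximizer $\theta$ with*

$$\Lambda(\theta)\ge(1-o(1))\,jpH-Cp^2-n(\Delta_j+2\varepsilon).\tag{16}$$

*If $j=0$, its eigenvalue ratio is bounded by a constant independent of $n$.*

*Proof:* Take $\delta$ from Lemma A.4, or $\delta=1$ if $j=G-1$. Let $K$ be a large constant, chosen after $\varepsilon$, $\delta$ and the radius $R$ of Lemma A.1(c). Let $\mathcal K$ be the compact set of parameters with arbitrary weights such that:

- for $g\le j$, $|\mu_g|\le1$ and $\frac12I\preceq\Sigma_g\preceq2I$, in affine coordinates in which $\hat\eta_{V_g}=(0,I)$;
- for $g>j$, $|\mu_g|^2\le Kp$ and $K^{-1}I\preceq\Sigma_g\preceq KI$, in the original coordinates.

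Let $\theta$ maximize $\ell_n$ on $\mathcal K$. It satisfies (5). It also satisfies (16), by (15) with $\eta_g=\hat\eta_{V_g}$. We show that its EM update lies in the interior of $\mathcal K$.

*Components $g\le j$.* Let $z_i$ denote the observations in the coordinates attached to $V_g$. Then $|z_i|^2=p$ for $i\in V_g$, and $|z_i|^2\ge e^{H/2}$ otherwise. Hence

$$\log\varphi_{\eta_g}(x_i)=(1+o(1))H\quad(i\in V_g),\qquad\log\varphi_{\eta_g}(x_i)\le2H-|z_i|^2/5\quad(i\notin V_g).$$

For $h>j$ we have $|\log\varphi_{\eta_h}(x_i)|\le C_Kp=o(H)$ for all $i$. By (5), $\tau_{ih}\le n\varphi_{\eta_h}(x_i)/\varphi_{\eta_k}(x_i)$ for any $h$ and $k$. Taking $k=g$ for $i\in V_g$, and $k=G$ otherwise, we find

$$1-\tau_{ig}\le e^{-H/2}\quad(i\in V_g),\qquad\sum_{i\notin V_g}\tau_{ig}(1+|z_i|^2)\le e^{-H}.$$

So $n\pi_g=p+1+o(1)$. In these coordinates the updated mean is $o(1)$, and the updated covariance is $I+o(1)$ in operator norm. Both are interior.

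*Components $h>j$.* We claim that $\pi_h\ge\delta/4$. This is clear if $j=G-1$. Otherwise, suppose that $\pi_h<\delta/4$. By Markov's inequality, the groups $1,\dots,j,h$ are all small with $\Pi_\theta$-probability at least $1/2$. Then (8) and (12) give

$$\Lambda(\theta)\le(1+\varepsilon+o(1))\,jpH+C_Kp^2-n\Delta_{j+1}+C\varepsilon n .$$

For small $\varepsilon$ and large $n$ this contradicts (16), which proves the claim. By Lemma A.2, the update of component $h$ is interior when $K$ is large enough.

The update $\tilde\theta$ thus belongs to $\mathcal K$ and has the same positive weights as $\theta$. The EM inequality gives

$$0\ge\ell_n(\tilde\theta)-\ell_n(\theta)\ge\sum_gn\pi_g\,\mathrm{KL}(\varphi_{\tilde\eta_g}\|\varphi_{\eta_g}).$$

So $\theta=\tilde\theta$ is interior to $\mathcal K$, and is therefore a local maximizer. If $j=0$, its ratio is at most $K^2$. □

**Lemma A.10** *If $c\to\infty$, then for all $0\le j<G$ and $\varepsilon>0$, w.h.p.*

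$$\Lambda(\hat\theta^C)\ge(1-o(1))\,\tfrac18\,jp^2\log c-Cp^2-n(\Delta_j+2\varepsilon).$$

*Proof:* Choose $K\ge1$ so that the eigenvalues of the mixture $q$ in (15) lie in $[1/K,K]$. Take disjoint sets $V_g$ of size $m=\lfloor p/2\rfloor$, and let $Q_g$ be the orthogonal projection on the linear span of their observations. Put $\eta_g=(0,\,Q_g+(K/c)(I-Q_g))$.

For $c\ge K^2$, the parameter in (15) belongs to $\Theta_c$. Moreover, $(\varphi_{\eta_g}/\phi)(x_i)=(c/K)^{(p-m)/2}$ for $i\in V_g$. Now apply (15). □

### A.5 Proofs of the theorems

We begin with an argument common to the three results. Suppose that $n/p^2\to\infty$, $\gamma<\infty$, and $\hat\theta$ has optimal weights. Suppose also that, for every small $\varepsilon$, w.h.p.

$$\max_g\mathcal G_\varepsilon(\hat\eta_g)\le(\gamma+C_\gamma\varepsilon)n\qquad\text{and}\qquad\Lambda(\hat\theta)\ge(\Psi(\gamma)-3\varepsilon)n .\tag{17}$$

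We claim that (a), (b) and (c) follow. By (8),

$$\Lambda_{J,J_0}(\hat\theta)\le n\,(|J_0|\gamma-\Delta_{|J|}+C_\gamma\varepsilon).$$

The sum (7) has a bounded number of terms, so (a) holds.

If $\gamma<\Delta$, the terms with $J\ne\emptyset$ have exponent at most $n(\gamma-\Delta+C_\gamma\varepsilon)$. For small $\varepsilon$ they are negligible in (7). Then (9) and (17) give $d_{TV}(f_{\hat\theta},f)^2\le C\varepsilon$, which proves (b).

If $\gamma>\Delta$ and $\varepsilon$ is small, all terms are negligible except those in which $J_0=J$ and $|J|$ attains the maximum in (2). One such $J$ has $\Pi_{\hat\theta}$-probability at least $2^{-G-1}$. It is nonempty, because $\Psi(\gamma)>0$. By (6), $\hat\pi_g\le2p/n$ for $g\in J$. By Markov's inequality, $\hat\pi_g\ge2^{-G-1}\delta$ for $g\notin J$. This proves (c).

For $\gamma=\infty$ we use a simpler bound. Since $\sum_{\mathbf S}\prod_g\pi_g^{|S_g|}=1$, (4) shows that w.h.p., for all $\theta$ and $A>1$,

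$$\Pi_\theta\big(\min_g|S_g|\ge Ap\big)\le\exp\Big\{G\max_{|S|\ge Ap}W(S)+Cn-\Lambda(\theta)\Big\}.\tag{18}$$

Take $A=3/2$ and apply Lemma A.3(a) and (6). This shows that

$$\hat\theta\text{ is spurious whenever }\ \Lambda(\hat\theta)/(p^2+n)\to\infty\ \text{ in probability.}\tag{19}$$

**Proof of Theorem 2.1:** W.h.p., local maximizers exist by Lemma A.9, and $\ell_n$ is bounded on them by Lemma A.6.

Let $\gamma<\infty$. Then $n/p^2\to\infty$, and

$$\frac{pH}n=\frac{p^2\log p}n+\frac{p^2}n\log\frac n{p^2}\to\gamma .$$

Lemma A.6 and (12) give the first part of (17). Let $j$ be the largest maximizer in (2). Either $j=G-1$ or $\Delta_{j+1}>\Delta_j+\gamma$. So Lemma A.9 gives the second part.

Let $\gamma=\infty$. Considering separately $n\le p^{3/2}$ and $n>p^{3/2}$, we see that $pH/(p^2+n)\to\infty$. Lemma A.9 with $j=G-1$ and (19) give (a) and (c). □

**Proof of Theorem 2.2:** Let $\gamma<\infty$. The hypotheses imply that $n/p^2\to\infty$, and Lemma A.7 gives the first part of (17). The second part follows from $\theta_0\in\Theta_c$ if $\gamma=0$, and from Lemma A.10 otherwise.

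Let $\gamma=\infty$. By passing to subsequences, we may assume that $c\to\infty$ or that $c$ is bounded. In the first case, Lemma A.10 with $j=1$ and (19) apply.

In the second case, $n=o(p^2)$. Choose $\kappa\in(0,1/4)$ with $(1+2\kappa)/(1-2\kappa)$ smaller than the lower limit of the original sequence $c$. We have $\|\mathrm{Cov}(P)-I\|_F\le C$. Hence the eigenvectors of $\mathrm{Cov}(P)$ with eigenvalues in $[1-\kappa,1+\kappa]$ span a subspace $E$ of bounded codimension.

Fix an allocation with $G-1$ groups of size $A_0p$, where $A_0$ is a large integer, and one group containing the rest. Fit each group by its sample mean and covariance on $E$, and by the standard normal law on $E^\perp$. Use equal weights. By the covariance estimate quoted in the proof of Lemma A.2, this parameter belongs to $\Theta_c$ w.h.p. when $A_0$ is large enough. Lemma A.3(b) and (4) give

$$\Lambda(\hat\theta^C)\ge\frac{Gp^2}4+\frac{p^2}{12A_0}-o_P(p^2),$$

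which proves (a).

Now apply Lemma A.3(a) with a small $s$ and a large $A$, both depending on $A_0$. W.h.p.,

$$G\max_{|S|\ge Ap}W(S)\le\frac{Gp^2}4+\frac{p^2}{24A_0}.$$

So the right side of (18) tends to zero at $\hat\theta^C$. By (6), some weight is at most $2Ap/n$. Since $A$ does not depend on the subsequence, (c) follows. □

**Proof of Theorem 2.3:** Lemma A.9 with $j=0$ gives a local maximizer with bounded eigenvalue ratio and $\Lambda\ge-3\varepsilon n$. It is non-enforced for large $n$, since $c\to\infty$. By Lemma A.6 and (12), every component of $\hat\theta^N$ has gain at most $C(p^2+p\sqrt{H\log c})=o(n)$. Thus (17) holds with $\gamma=0$, and consistency follows.

Finally, if $\log c\le p/\log p$, then

$$\frac{p^3\log(n/p)\log c}{n^2}\le\Big(\frac{p^2}n\Big)^2\Big(1+\frac{\log(n/p^2)}{\log p}\Big)\to0.\qquad\square$$
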